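\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[titletoc,title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\tor}{\mathbb{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\En}{\mathsf{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Por}{\Psi_{\mathsf{or}}}
\newcommand{\Ppos}{\Psi_{\mathsf{pos}}}

\title{Crystallization of a Gibbs Hard-Disc Model with Random Radii\\ in the High Density Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

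\begin{document}
\maketitle

\begin{abstract}
We consider a Poisson point process with intensity $\lambda$ on the two-dimensional unit torus, whose points carry discs with independent radii $R/\lambda^\eta$, conditioned on the absence of overlaps. We construct a bounded random variable $R$ such that, for every sufficiently small $\eta>0$ and along a sequence of intensities tending to infinity, this model is a single perfect crystal with probability at least $1-\lambda^{-c}$. No lattice or neighbour structure is imposed, so vacancies, dislocations and grain boundaries are all allowed. The underlying result concerns a particular mixture of unit discs and slightly polydisperse small discs, with activities exponential in a parameter $\beta$. On every torus whose side lies between a constant and $e^{c\beta}$, this mixture has orientational and positional order and, with high probability, no defects. The proof rests on a bound for the free energy of an anharmonic crystal with arbitrary defects, whose error is only logarithmic per defect. We do not treat equal discs, and we do not obtain long-range order in the infinite plane at a fixed activity.
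\end{abstract}

\section{Introduction}
A Gibbs hard-sphere model is a Poisson point process (PPP) of spheres conditioned to form a packing. Moka, Juneja and Mandjes \cite{MJM} studied its perfect simulation on $[0,1]^d$ when the intensity is $\lambda$ and the radii are independent copies of $R/\lambda^\eta$. Their algorithms are aimed at the \emph{high density regime} $\eta d<1$. In this regime they show that the non-overlapping probability is $e^{-(1+o(1))\lambda}$ and that, for a fixed radius, the volume fraction approaches that of the closest packing. These results leave open what a sample looks like. A nearly optimal packing can be a single crystal, a crystal with dislocations, or a mosaic of grains with unrelated orientations. In this paper we settle the question for $d=2$, small $\eta$ and a suitably constructed $R$, along a sequence of intensities: the sample is a single crystal without any defect.\\

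{\em Literature Review:}
Efficient perfect samplers for hard spheres are known at low density; see \cite{KM,GJ,AGPP}. For recent bounds on the range of activities with a unique Gibbs measure, see \cite{GJMPPS}. Much less has been proved at high density. Richthammer \cite{Ri} showed that Gibbs measures of hard discs in the plane are translation invariant. They are expected to break rotational symmetry, a problem stated for example in \cite{Ga1}. Crystalline order has been established for ground states of certain pair potentials \cite{Th}, and for hard particles confined to a lattice \cite{MSS,HJ}.

The closest work concerns continuum models with a prescribed local structure. Merkl and Rolles \cite{MR} proved orientational order for particles labelled by a triangular lattice, and Heydenreich, Merkl and Rolles \cite{HMR} allowed isolated missing atoms. Ga\'al \cite{Ga1,Ga2} treated hard discs conditioned to be locally close to a lattice. These results are uniform in the volume, but the models exclude dislocations by definition. Giuliani and Theil \cite{GT} allow dislocations in a three-dimensional model with a quadratic energy on a reference lattice. We know of no earlier result that proves order for an unconstrained continuum hard-disc model on a torus whose side is a positive power of the activity.\\

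{\em Our Contributions:}
Our results are as follows.
\begin{itemize}
\item We construct a mixture of large and small discs, with activities exponential in $\beta$, that is a perfect crystal with probability at least $1-e^{-c\beta}$ on every torus of side $L_0\le L\le e^{c\beta}$ (Theorem~\ref{thm:main}). We deduce crystallization in the high density regime of \cite{MJM}, for one law of $R$, all small $\eta$ and a sequence of intensities (Theorem~\ref{thm:regime}).

\item In the same setting we express the non-overlapping probability through the pressure, up to a factor polynomial in the activity. We also show that the law of the large discs is close to a mixture of polynomially many log-concave laws. At a fixed large $\beta$, every translation invariant Gibbs measure of the mixture is crystalline on the scale $e^{c\beta}$ (Corollary~\ref{cor:gibbs}).

\item The proof has two new ingredients. First, small discs with random radii hold the large discs apart, and integrating them out replaces the hard constraints by a smooth elastic energy (Proposition~\ref{prop:soft}). Second, the thermal free energy of a triangulation with $k$ defects can improve on that of a perfect lattice only by a logarithmic amount per defect (Proposition~\ref{prop:upper}).
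\end{itemize}

Several ideas are borrowed. The ground state is a perturbation of one of Kennedy's compact binary packings \cite{Ke}. Saturated Delaunay triangulations are used as in \cite{CW}. Making an elastic energy convex by adding a multiple of the signed area goes back to Friesecke and Theil \cite{FT}, and geometric rigidity \cite{FJM} is used as in \cite{HMR,Ga1}. We represent entropy by F\"ollmer's drift \cite{Le}, a method applied to field theories in \cite{BG}. Comparing convex gradient fields driven by common noise follows Funaki and Spohn \cite{FS}. Triangulations are counted through their cone metrics, following Thurston \cite{Thu}.\\

{\em Organization:}
Section~\ref{sec:prel} defines the model, and Section~\ref{sec:results} states the results. Section~\ref{sec:elastic} reduces the mixture to an elastic model, and Section~\ref{sec:free} gives the free energy estimates. Section~\ref{sec:concl} concludes. The proofs are in Appendix~\ref{app}.

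\section{Preliminaries}
\label{sec:prel}
The letters $c$ and $C$ denote positive constants that do not depend on $\beta$ or $L$ and may change from line to line. For a random vector $Y$, write $\|Y\|=(\ee|Y|^2)^{1/2}$. Let $\tor_L=\reals^2/L\zz^2$. Let $\Lambda=\zz+e^{i\pi/3}\zz$ be the triangular lattice, and let $H_r$ be its graph ball of radius $r$, which is a hexagon.

For a finite measure $\nu$ on the radii and a set $\mathscr B$ of disc configurations on $\tor_L$, put
\[
Z(\mathscr B)=\sum_{n\ge0}\frac1{n!}\int I\big(\{(x_i,r_i)\}_{i\le n}\text{ is non-overlapping and in }\mathscr B\big)\prod_{i\le n}\dd x_i\,\nu(\dd r_i).
\]
Let $Z$ be the total mass. The hard-disc model with \emph{activity} $\nu$ is the law $Z(\cdot)/Z$, and its non-overlapping probability is $\mathcal P=e^{-|\nu|L^2}Z$. When magnified by the factor $L$, the torus model of \cite{MJM} has this form, with $\nu$ equal to $\lambda L^{-2}$ times the law of $LR/\lambda^\eta$.

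Let $r_*=5-2\sqrt6\approx0.101$. Our mixture has the activity
\begin{equation}
\label{eq:nu}
\nu_\beta(\dd r)=e^{\beta a}\,\delta_1(\dd r)+e^{\beta w(r)}\,I(r_*\le r\le r_*+\delta)\,\dd r,
\end{equation}
where $a,\delta>0$ and $w$ is a concave quadratic polynomial. Discs of radius one are called \emph{large}, and the others \emph{small}. Denote the model by $\mu_{\beta,L}$ and its pressure by $p(\beta)=\lim_{L\to\infty}L^{-2}\log Z$.

We shall fix a spacing $s_0\in(2,2.1)$ and a tolerance $\epsilon\in(0,1/100)$. A triangle is \emph{good} if its vertices are centres of large discs and its sides are within $\epsilon$ of $s_0$. A configuration is a \emph{crystal} if its large centres are the vertices of a triangulation of $\tor_L$ by good triangles. Every vertex then has degree six. Hence the $N$ large centres can be written as
\begin{equation}
\label{eq:param}
x_v=Fv+\phi_v,\qquad v\in\Lambda/\Gamma,
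\end{equation}
where $\Gamma$ is a sublattice of $\Lambda$, $F\Gamma=L\zz^2$ and $\det F>0$. If $\vartheta_e$ is the direction of the edge $e$, the orientational and positional order parameters of a crystal are
\[
\Por=\Big|\frac1{3N}\sum_e e^{6i\vartheta_e}\Big|,\qquad
\Ppos=\max\Big\{\Big|\frac1N\sum_v e^{i\xi\cdot x_v}\Big|:\ \xi\in\tfrac{2\pi}L\zz^2,\ 3\le|\xi|\le4\Big\}.
\]
Both are set to zero if the configuration is not a crystal.

For a $2\times2$ matrix $F$, let $\ell(F)\in\reals^3$ be the side lengths of the image of a unit triangle of $\Lambda$, and put
\[
\A(F)=\tfrac{\sqrt3}4\det F,\qquad \A_s=\tfrac{\sqrt3}4s^2,\qquad D_s(F)=\operatorname{dist}(F,\,s\,SO(2)).
\]
An \emph{edge field} on a set of oriented triangles assigns vectors to directed edges, antisymmetrically and with zero sum around each triangle. It determines the matrix $F_T$ that maps the sides of a counterclockwise unit triangle of $\Lambda$ to the three vectors of $T$. For the differences of a function $\phi$ on the vertices, this matrix is written $\nabla_T\phi$. These matrices are defined up to a common right multiplication by a rotation through a multiple of $\pi/3$, which affects none of our quantities. In a region identified with a part of $\Lambda$ we use ordinary gradients.

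\section{Crystallization Results}
\label{sec:results}

\begin{theorem}
\label{thm:main}
There are parameters $a,\delta,w$ in \eqref{eq:nu} and constants $s_0,\epsilon,L_0,c,C$ such that the following statements hold under $\mu_{\beta,L}$ whenever $L_0\le L\le e^{c\beta}$.
\begin{enumerate}
\item[(i)] With probability at least $1-e^{-c\beta}$, the configuration is a crystal and each of its triangles contains exactly three small discs.
\item[(ii)] $\ee\Por\ge1-C(\beta^{-1}+L^{-2})$ and $\ee\Ppos\ge1-C\beta^{-1}\log L$.
\item[(iii)] The law of the large centres is within total variation distance $e^{-c\beta}$ of a mixture of at most $CL^4$ laws of the form \eqref{eq:param}. In each of them $F$ is fixed, $\phi_0$ is uniform on $\tor_L$, and $(\phi_v-\phi_0)_v$ is independent of $\phi_0$ with a log-concave density.
\item[(iv)] $|\log Z-p(\beta)L^2|\le C\beta$, and $p(\beta)=\beta-\frac{19}{2\A_{s_0}}\log\beta+O(1)$.
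\end{enumerate}
\end{theorem}

No commensurability between $L$ and the lattice is assumed. Because $L$ may be a power of the activity, the theorem reaches the high density regime.

\begin{theorem}
\label{thm:regime}
There are a bounded positive random variable $R$ and $\eta_0>0$ with the following property. For every $\eta\in(0,\eta_0)$ there is a sequence $\lambda_j\to\infty$, with $\log\lambda_{j+1}/\log\lambda_j\to4$, such that the model on the two-dimensional unit torus with intensity $\lambda_j$ and radii $R/\lambda_j^\eta$, magnified by a factor $L_j=\lambda_j^{\eta+o(1)}$, is a crystal with probability at least $1-\lambda_j^{-c}$ for all large $j$. Furthermore,
\[
\ee\Por\to1,\qquad\liminf_{j\to\infty}\ee\Ppos\ge1-C\eta,\qquad
\log\mathcal P=-\lambda_j+p(4^j)L_j^2+O(\log\lambda_j).
\]
\end{theorem}

\begin{corollary}
\label{cor:gibbs}
Let $\beta$ be large. Under every translation invariant Gibbs measure on $\reals^2$ with activity $\nu_\beta$, the square $[0,e^{c\beta}]^2$ is covered by good triangles with probability at least $1-e^{-c\beta}$.
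\end{corollary}

\begin{remark}
Each defect costs an energy of order $\beta$. A direct comparison of energy and entropy bounds the density of defects by $C\beta^{-1}\log\beta$. This excludes defects only for $L^2\ll\beta/\log\beta$, whereas the high density regime requires $L$ to be exponential in $\beta$. A local removal argument is not available, because a dislocation cannot be removed locally. The positional order in (ii) does not conflict with \cite{Ri}, since $\log L\le c\beta$.
\end{remark}

\section{Reduction to an Elastic Model}
\label{sec:elastic}

\subsection{Integrating Out the Small Discs}
Given the set $X$ of large centres, add \emph{ghost} points, keeping all mutual distances at least $2$, until no further point fits. Let $\cT$ be a Delaunay triangulation of the resulting set. Both choices are made by a fixed measurable rule. All sides of $\cT$ lie in $[2,4]$, and all circumradii are less than $2$. So all angles exceed $\pi/6$ and all degrees are less than $12$.

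For a triangle $T$, let $\zeta(T)$ be the partition function of the small discs that have centres in $T$ and avoid each other and the large discs at the vertices of $T$. Put $\omega(T)=e^{-\beta(|T|-a/2)}\zeta(T)$, where $|T|$ is the area. A triangulated torus has twice as many triangles as vertices. If there are $n_{\mathsf g}$ ghosts, the weight of $X$ after integration over the small discs is therefore at most
\begin{equation}
\label{eq:weight}
e^{\beta a|X|}\prod_{T\in\cT}\zeta(T)=e^{\beta L^2-\beta a n_{\mathsf g}}\prod_{T\in\cT}\omega(T).
\end{equation}

\begin{proposition}
\label{prop:soft}
One can choose $a,\delta,w$, $s_0\in(2,2.1)$ and $\epsilon_0\in(0,s_0-2)$ so that the following statements hold for large $\beta$ and $L$.
\begin{enumerate}
\item[(a)] If $T$ has no ghost vertex and its side lengths $\ell$ are within $\epsilon_0$ of $s_0$, then
\[
\beta^{-9}e^{-\beta U_\beta(\ell)}\le\omega(T)\le(1+e^{-c\beta})\,\beta^{-9}e^{-\beta U_\beta(\ell)}\le1 .
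\]
The lower bound is contributed by configurations of three small discs contained in $T$. The function $U_\beta$ is symmetric and $\|U_\beta-U\|_{C^4}\le C/\beta$, where $U$ is smooth and has a non-degenerate minimum, equal to $0$, at $(s_0,s_0,s_0)$.
\item[(b)] Fix $\epsilon\le\epsilon_0$, and let $n_{\mathsf b}$ be the number of triangles of $\cT$ that are not good. Then
\[
e^{-\beta an_{\mathsf g}}\prod_{T\text{ not good}}\omega(T)\le e^{-c\beta n_{\mathsf b}}.
\]
\end{enumerate}
\end{proposition}

Since $s_0-\epsilon_0>2$, the large discs of a good triangle do not touch. This is the reason that $U_\beta$ is smooth.

\subsection{A Convex Extension}
The energy $U_\beta$ is invariant under rotations, so it is not convex in the positions. It becomes convex when a multiple of the area is added.

\begin{proposition}
\label{prop:convex}
There are $\kappa>0$, $0<\epsilon<\min(\epsilon_0,1/100)$ and, for large $\beta$, a function $W$ of $2\times2$ matrices with the following properties.
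\begin{enumerate}
\item[(a)] $W(F)=U_\beta(\ell(F))$ if $\det F>0$ and the entries of $\ell(F)$ are within $\epsilon$ of $s_0$.
\item[(b)] $\Phi=W+\kappa\A$ is a symmetric function of $\ell(F)$. It satisfies $D^2\Phi\ge c$ and $|D^m\Phi|\le C$ for $m=2,3,4$, everywhere.
\item[(c)] For $s$ in a fixed neighbourhood of $s_0$, we have $|W(sI)|\le C(|s-s_0|^2+\beta^{-1})$ and
\begin{equation}
\label{eq:coercive}
cD_s(F)^2\le W(F)-W(sI)-\pi(s)\big(\A(F)-\A_s\big)\le CD_s(F)^2
\end{equation}
for all $F$, where $|\pi(s_0)|\le C/\beta$ and $c\le\pi'\le C$.
\end{enumerate}
\end{proposition}

This fixes the tolerance $\epsilon$.

\section{Free Energy Estimates}
\label{sec:free}
Let $M=\lceil e^{c_0\beta}\rceil$ and $\tau=M^2$, and assume that $L_0\le L\le M$. The small constant $c_0$ is chosen in Section~\ref{app:main}. The constants $c,C$ in Propositions~\ref{prop:soft}--\ref{prop:lower} do not depend on it. We take $\beta$ so large that $\log\beta\le\log M$.

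\subsection{The Reference Field}
The energy of a thermal fluctuation $\xi$ around the matrix $F$ is
\[
V_F(\xi)=\beta\big[\Phi(F+\beta^{-1/2}\xi)-\Phi(F)-\beta^{-1/2}D\Phi(F)\cdot\xi\big]\ge0 .
\]
By Proposition~\ref{prop:convex}(b) and Taylor's formula,
\begin{equation}
\label{eq:V}
c\le D_\xi^2V\le C,\qquad|D_FV|+|D_F^2V|\le C|\xi|^2,\qquad|D_FD_\xi V|\le C|\xi| .
\end{equation}
For $O\in SO(2)$, the \emph{reference law} is the law of $u:\Lambda/M\Lambda\to\reals^2$ with density
\begin{equation}
\label{eq:ref}
\exp\Big(-M^2f-\sum_TV_{sO}(\nabla_Tu)-\frac{|u|^2}{2\tau}\Big).
\end{equation}
The normalizing constant $f$ does not depend on $O$. Comparison with Gaussian integrals, computed in Fourier variables, gives $|f|\le C$. For $O=I$, the matrix $\ee D_FV_{sI}(\nabla_Tu)$ is the same for all $T$, by translation and inversion symmetry. It commutes with the point group of $\Lambda$, and so it is a multiple of the identity. Thus, for a number $\theta$ and all $O$,
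\begin{equation}
\label{eq:theta}
\ee\,D_FV_{sO}(\nabla_Tu)=\theta\,D\A(sO).
\end{equation}
Lemma~\ref{lem:BL} below gives $|\theta|\le C$. Put $q=\beta\pi(s)+\theta$. We choose the spacing $s$ so that
\begin{equation}
\label{eq:s}
f-19\log\beta-2\beta W(sI)+2q\A_s=0 .
\end{equation}
The left side is continuous in $s$. By Proposition~\ref{prop:convex}(c), it is negative at $s_0$ and positive at $s_0+C\beta^{-1}\log\beta$ for a large $C$. So there is a solution between these points, and it satisfies
\begin{equation}
\label{eq:q}
\beta|W(sI)|\le C,\qquad q=\frac{19}{2\A_{s_0}}\log\beta+O(1).
\end{equation}

\subsection{Triangulations with Defects}
\begin{proposition}
\label{prop:upper}
Let $\cT$ be a triangulation of $\tor_L$ with sides in $[2,4]$ and areas at least $\sqrt3$. Let $S$ be a set of $k\ge1$ vertices that contains every vertex whose degree is not six. Let $G$ be the set of triangles with a vertex outside $S$, and let $(F_T^0)_{T\in G}$ come from any edge field on $G$. If $c_0$ is small, then
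\[
\beta^{-9|G|}\int e^{-\beta\sum_GW(F_T^0+\nabla_T\phi)}\,\dd\phi\le\exp\Big(-q\sum_G\A(F^0_T)-c\beta\,\En_{\min}+Ck\log M\Big).
\]
Here $\phi$ ranges over the $\reals^2$-valued functions that vanish on $S$, and $\En_{\min}=\inf_\phi\sum_GD_s(F_T^0+\nabla_T\phi)^2$.
\end{proposition}

\begin{remark}
If one cuts $\cT$ into pieces of lattice, the error is the length of the cuts, which can be of order $L\sqrt k$. We use overlapping pieces and a partition of unity instead. Once entropy is written as the quadratic cost of a drift, the free energy is a convex sum of local terms. The first-order errors from the partition of unity then cancel, and each of the $O(k\log L)$ pieces contributes a bounded error, apart from terms absorbed by the elastic energy.
\end{remark}

\subsection{Perfect Triangulations}
\begin{proposition}
\label{prop:lower}
Suppose that $F\Gamma=L\zz^2$ for a sublattice $\Gamma$ of $\Lambda$ with index $N$, and that $D_s(F)\le1/L$. Then, integrating over $\phi:\Lambda/\Gamma\to\reals^2$ with $\phi_0=0$,
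\[
\beta^{-18N}\int e^{-\beta\sum_TW(F+\nabla_T\phi)}\,\dd\phi\ge\exp\big(-qL^2-C\beta L^2D_s(F)^2-C\log M\big).
\]
\end{proposition}

\section{Conclusion}
\label{sec:concl}
We have shown that a Gibbs hard-disc model with suitably chosen random radii forms a perfect crystal in the high density regime, for small $\eta$ and along a sequence of intensities. The randomness of the radii is essential to the proof, because it produces a smooth effective energy. For equal discs the hard constraints cannot be integrated out in this way. At a fixed activity in the infinite plane, defects have a positive density and would have to be included in the reference field. We have not resolved either case.

The acceptance-rejection method of \cite{MJM} needs a partition of the configuration space with a tractable measure on each part. Theorem~\ref{thm:main}(iii) gives polynomially many nearly log-concave parts that carry almost all of the mass. Whether this leads to a perfect sampler with polynomial expected running time is left open.

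\begin{appendices}
\section{Proofs}
\label{app}
We use three known results.

\begin{lemma}[Brascamp and Lieb \cite{BL}]
\label{lem:BL}
Let $u$ have the density $e^{-H}$ on a Euclidean space, where $D^2H\ge Q$ for a positive definite matrix $Q$. Then $\operatorname{Var}(g\cdot u)\le g\cdot Q^{-1}g$ for every vector $g$.
\end{lemma}

Applying the lemma to exponential tilts shows that $g\cdot(u-\ee u)$ is sub-Gaussian with the same parameter. We use it with $Q\ge c\sum_T|\nabla_T\cdot|^2$, together with the standard inequalities
\begin{equation}
\label{eq:poincare}
\sum_v|\phi_v-\bar\phi|^2\le Cr^2\sum_T|\nabla_T\phi|^2,\qquad
\max_v|\phi_v-\bar\phi|^2\le C\log r\sum_T|\nabla_T\phi|^2 .
\end{equation}
Here $\bar\phi$ is the average and $r\ge2$. The domain is $H_r$, or a torus $\Lambda/\Gamma$ whose diameter and shortest period are both of order $r$.

Let $(\mathsf B_v)$ be $n$ independent planar Brownian motions on $[0,\tau]$, with respect to a filtration that may carry further Brownian motions. A \emph{drift} is a progressively measurable process $h=(h_v)$ of finite norm for the inner product $\langle h_v,g_v\rangle=\ee\int_0^\tau h_v\cdot g_v\,\dd t$. Write $\widehat h=\int_0^\tau h\,\dd t$, and let $\operatorname{Ent}$ denote differential entropy.

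\begin{lemma}[F\"ollmer; see {\cite[Proposition 1, Theorem 4, Lemma 10]{Le}}]
\label{lem:follmer}
For every drift $h$, the vector $u=\mathsf B(\tau)+\widehat h$ satisfies
\[
\operatorname{Ent}(u)\ge n\log(2\pi\tau)+\frac{\ee|u|^2}{2\tau}-\frac12\sum_v\|h_v\|^2 .
\]
Every density $e^{-H}$, with $D^2H$ between two positive multiples of the identity, is the density of such a vector for which equality holds and $h$ is adapted to $\mathsf B$.
\end{lemma}

The pathwise uniqueness required in \cite[Theorem 4]{Le} holds because the drift is uniformly Lipschitz in space. Indeed, its derivative at time $t$ is $(\tau-t)^{-2}\Sigma_t-(\tau-t)^{-1}I$, where $\Sigma_t$ is the conditional covariance of $u$. This is bounded above by Lemma~\ref{lem:BL} and below by the Cram\'er--Rao inequality.

\begin{lemma}[Friesecke, James and M\"uller {\cite[Theorem 3.1]{FJM}}]
\label{lem:FJM}
For every edge field on $H_r$ there is $O\in SO(2)$ with $\sum_T|F_T-sO|^2\le C\sum_TD_s(F_T)^2$, where $C$ does not depend on $r$.
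\end{lemma}

This is their scale invariant estimate, applied to a piecewise affine primitive of the edge field.

\subsection{Proof of Proposition~\ref{prop:soft}}

\noindent{\bf The tight cell:}
Let $A_1,A_2,A_3$ be the vertices of an equilateral triangle of side $2$. Let $z_i$ be the point of the triangle at distance $1+r_*$ from both $A_j$ with $j\ne i$. Since $r_*^2-10r_*+1=0$, the points $z_i$ are at mutual distance $2r_*$. Their distance from the sides is more than $0.4$.

The big triangle is the union of the triangles $z_1z_2z_3$, $A_iz_jz_k$ and $A_jA_kz_i$. Every point of the last six, other than the $z_i$, is at distance less than $1+r_*$ from some vertex. So all small centres lie in $z_1z_2z_3$. It follows that at most three small discs fit, and that three fit only with centres $z_i$ and radius $r_*$.

Near this configuration, describe a cell up to rigid motions by its three radii $r=(r_1,r_2,r_3)$ and its nine gaps
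\[
t=\big(|z_i-z_j|-r_i-r_j\ \ (i<j),\quad|A_i-z_j|-1-r_j\ \ (i\ne j)\big).
\]
These are smooth coordinates, because the nine distances determine the non-degenerate triangle $z_1z_2z_3$ and the three non-degenerate triangles erected on its sides. Locally, the non-overlapping condition for the small discs is exactly $t\ge0$.

Suppose that the three small--small distances equal $x$ and the six large--small distances equal $y$. Then the big triangle is equilateral with side
\begin{equation}
\label{eq:side}
x/2+\sqrt{3(y^2-x^2/4)} .
\end{equation}
Both partial derivatives are positive at $(2r_*,1+r_*)$. By symmetry, the area $|T|$ has a positive derivative with respect to each of the nine gaps at the tight cell.

Next, the matrix $\partial\ell/\partial r$ is invertible there. By symmetry it has equal diagonal entries $d_1$ and equal off-diagonal entries $d_2$, and \eqref{eq:side} gives $d_1+2d_2>0$. For $t=0$ we have $\ell_1=2(1+r_1)\sin(\psi/2)$, where $\psi<\pi$ is the angle $A_2z_1A_3$. The complement $2\pi-\psi$ is the sum of the angles at $z_1$ in three triples of mutually tangent discs. In a triple with radii $r_1,r',r''$, this angle $\vartheta$ satisfies
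\[
\sin^2(\vartheta/2)=\frac{r'r''}{(r_1+r')(r_1+r'')},
\]
so it has a positive derivative in $r'$. Hence $d_2<0$, and the other eigenvalue $d_1-d_2$ is also positive.

Fix a small cube $\mathcal N$ around the tight cell in the coordinates $(r,t)$. We choose it so that, on $\mathcal N$, the derivatives of $|T|$ in the gaps are at least $c$, the pair $(\ell,t)$ is also a coordinate system, and the small discs are contained in $T$.\\

\noindent{\bf Choice of the parameters:}
Call a triangle \emph{loose} if one of its sides exceeds $2+\delta$. By compactness, we can fix $\delta<1/10$ so that a triangle which is not loose and has no ghost vertex holds at most three small discs, and so that with three discs its cell lies in $\mathcal N$. Any triangle of $\cT$ holds at most $n_0$ small centres, for an absolute constant $n_0$.

Consider triangles with sides at least $2$ and circumradius at most $2$. The largest angle lies in $[\pi/3,2\pi/3]$, so the area is at least $\sqrt3$. Equality holds only for the sides $(2,2,2)$ and $(2,2,2\sqrt3)$. Two Delaunay triangles with sides within $1/100$ of the second shape cannot share their long side, since both opposite angles would be obtuse. So the neighbour across that side is loose and is not of this kind. Therefore at least a quarter of the loose triangles are bounded away from both shapes, and
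\begin{equation}
\label{eq:loose}
\sum_{T\text{ loose}}(|T|-\sqrt3)\ge c_\delta\,\#\{T\text{ loose}\}
\end{equation}
for some $c_\delta\in(0,1/4)$.

Put $b=c_\delta/(3n_0)$. For $\rho\in(r_*,r_*+\delta)$, let $s_0=\rho+\sqrt{3+6\rho}>2$ be the side of the cell with $r=(\rho,\rho,\rho)$ and $t=0$. Let $g$ be the derivative $\partial|T|/\partial r_1$ at that cell. Define
\[
w(r)=b+g(r-\rho)-K(r-\rho)^2,\qquad a=2(\A_{s_0}-3b),\qquad\cE=|T|-\frac a2-\sum_iw(r_i).
\]
Take $K$ so large that $\max w\le9b/8$ and that $r\mapsto\cE(r,0)$ has Hessian at least $I$ on $\mathcal N$. Then take $\rho$ so close to $r_*$ that this cell is interior to $\mathcal N$, $s_0<2+\delta$ and $\A_{s_0}-\sqrt3<b/2$.

The function $\cE(r,0)$ and its gradient vanish at $r=(\rho,\rho,\rho)$. So for admissible cells in $\mathcal N$,
\begin{equation}
\label{eq:cell}
\cE\ge c\Big(|t|+\sum_i(r_i-\rho)^2\Big)\ge c\sum_i(\ell_i-s_0)^2 .
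\end{equation}
For any triangle of $\cT$ with $n$ small centres,
\begin{equation}
\label{eq:crude}
\cE\ge(|T|-\sqrt3)+\tfrac52b-\tfrac98bn,
\end{equation}
which is at least $b/4$ when $n\le2$.\\

\noindent{\bf Part (b):}
We have $\omega(T)\le Ce^{-\beta\min\cE}$, where the minimum is over the admissible configurations of small discs. Give each loose triangle the credit $c_\delta$ from \eqref{eq:loose}. Give each triangle with a ghost vertex the credit $a/12\ge1/4$ from the factor $e^{-\beta an_{\mathsf g}}$. Either credit exceeds $\frac98bn_0$ by at least $c_\delta/2$. Any remaining triangle that is not good has $\cE\ge\min(b/4,c\epsilon^2)$, by \eqref{eq:cell} and \eqref{eq:crude}. This proves (b).\\

\noindent{\bf Part (a):}
Use the coordinates $(\ell,t)$ and put $U(\ell)=\cE(\ell,0)$. This function has a non-degenerate minimum $0$ at $(s_0,s_0,s_0)$. At that cell the derivative of $\cE$ in $r$ vanishes. So its derivatives in $t$ are the same in both coordinate systems, and they are positive.

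Choose $\epsilon_1$ so that, for $|\ell_i-s_0|\le\epsilon_1$ and $t\in[0,\epsilon_1]^9$, these derivatives are at least $c$ and all radii lie in $(r_*,r_*+\delta)$. Define $U_\beta$ by
\[
\beta^{-9}e^{-\beta U_\beta(\ell)}=\int_{[0,\epsilon_1]^9}e^{-\beta\cE(\ell,t)}J(\ell,t)\,\dd t,
\]
where $J$ is the smooth positive Jacobian of $t\mapsto(z,r)$. The difference $\cE(\ell,t)-U(\ell)$ lies between $c|t|$ and $C|t|$, and its derivatives in $\ell$ are $O(|t|)$. After the substitution $t\mapsto t/\beta$, we see that $e^{-\beta(U_\beta-U)}$ lies between two positive constants and has bounded derivatives up to order four. Thus $\|U_\beta-U\|_{C^4}\le C/\beta$.

By \eqref{eq:cell} and \eqref{eq:crude}, all other configurations have $\cE\ge c_1$ for some $c_1>0$. It remains to take $\epsilon_0$ so small that $0\le U\le c_1/2$ whenever all $|\ell_i-s_0|\le\epsilon_0$. \qed

\subsection{Proof of Proposition~\ref{prop:convex}}
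Let $y_i=\ell_i(F)^2$, and let $y^0=(s_0^2,s_0^2,s_0^2)$. Each $y_i$ is a convex quadratic form in $F$. In complex notation write $Fz=F^+z+F^-\bar z$. Then
\[
\sum_iy_i=3(|F^+|^2+|F^-|^2),\qquad
\mathsf D:=\frac1{4\sqrt3}\sum_iy_i-\A(F)=\frac{\sqrt3}2|F^-|^2 .
\]
For $\det F>0$, Heron's formula expresses $\mathsf D$ as a smooth function $\mathsf D(y)$, which vanishes to second order at $y^0$. Fix $\kappa$ so small that $U-\kappa\mathsf D$, as a function of $y$, has a non-degenerate minimum at $y^0$. Let $\frac12Q(y-y^0)$ be its quadratic Taylor polynomial. Take a smooth radial cutoff $\chi$ that equals one near the origin, and put
\begin{gather*}
P_0(y)=\gamma\Big(\sqrt{\gamma^2+Q(y-y^0)}-\gamma\Big),\qquad
P=P_0+\chi\Big(\frac{y-y^0}{\epsilon_2}\Big)\big(U_\beta-\kappa\mathsf D(y)-P_0\big),\\
\Phi(F)=\frac\kappa{4\sqrt3}\sum_iy_i+P(y).
\end{gather*}
The function $P_0$ is convex and $|DP_0|\le C\gamma$. Since $U-\kappa\mathsf D-P_0$ vanishes to third order at $y^0$, the $C^2$ norm of $P-P_0$ is $O(\epsilon_2)+O_{\epsilon_2}(1/\beta)$. Now
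\[
D^2\Phi=\sum_i\Big(\frac\kappa{4\sqrt3}+\partial_iP\Big)D^2y_i+D^2P(Dy,Dy).
\]
This is at least $c$ if we take $\gamma$ small, then $\epsilon_2$ small, and then $\beta$ large. At infinity, the derivatives of $P_0(y(F))$ of order $m$ are $O(|F|^{2-m})$. This proves (b). Where the cutoff equals one and $\det F>0$, we have $W=\Phi-\kappa\A=U_\beta$. This proves (a) for small $\epsilon$.

Let $W_\infty$ be the function obtained with $U$ in place of $U_\beta$. In that case $P\ge P_0/2$, so
\[
W_\infty(F)\ge c|F^-|^2+c\min\big(|y-y^0|^2,|y-y^0|\big)\ge cD_{s_0}(F)^2 .
\]
By symmetry, $DW(sI)=\pi(s)D\A(sI)$ for a number $\pi(s)$. The bounds on $\pi$ and $W(sI)$ follow because $s\mapsto W_\infty(sI)$ has a non-degenerate minimum $0$ at $s_0$.

The middle term of \eqref{eq:coercive} vanishes on $s\,SO(2)$ together with its gradient. As $\beta\to\infty$ and $s\to s_0$, it converges to $W_\infty$ in $C^2$ on compact sets, and the difference is $o(1+|F|^2)$ uniformly in $F$. So \eqref{eq:coercive} follows from Taylor's formula in the normal directions near $s\,SO(2)$, and from the last display elsewhere. \qed

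\subsection{Proof of Proposition~\ref{prop:upper}}
We first realize the reference law by a drift. By Lemma~\ref{lem:follmer} and the Gibbs variational principle, the functional
\[
\sum_T\ee V_{sO}(\nabla_Tu)+\frac12\sum_v\|h_v\|^2,\qquad u=\mathsf B(\tau)+\widehat h,
\]
of drifts on $\Lambda/M\Lambda$ has the minimum $M^2j$, where $j=\log(2\pi\tau)-f\le C\log M$. The functional is strictly convex. So the minimizer is unique, it is a function of $\mathsf B$, and $u$ has the law \eqref{eq:ref}. We call this $u$ the \emph{reference field} with rotation $O$ and noise $\mathsf B$.

By uniqueness, the reference field commutes with translations. Rotating the lattice coordinates through a multiple of $\pi/3$ only changes $O$ accordingly. By Lemma~\ref{lem:BL} and \eqref{eq:poincare}, $\|\nabla_Tu\|\le C$ and $\|u_v\|^2\le C\log M$. With the \emph{stress} $\sigma_T=D_\xi V_{sO}(\nabla_Tu)$, the Euler--Lagrange equation is
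\begin{equation}
\label{eq:EL}
\sum_T\ee[\sigma_T\cdot\nabla_T\widehat g\,]+\sum_v\langle h_v,g_v\rangle=0\qquad\text{for every drift }g .
\end{equation}

For a real function $\chi$ on the vertices, let $\chi_T$ be its average over the vertices of $T$. Put $[\chi,\phi]_T=\nabla_T((\chi-\chi_T)\phi)$. Then
\[
\nabla_T(\chi\phi)=\chi_T\nabla_T\phi+[\chi,\phi]_T,\qquad|[\chi,\phi]_T|\le C|\nabla_T\chi|\max_{v\in T}|\phi_v| .
\]

\begin{lemma}
\label{lem:ref}
Let $u$ and $u'$ be reference fields with rotations $O$ and $O'$.
\begin{enumerate}
\item[(a)] For every $\chi$,
\[
\sum_T\chi_T\,\ee V_{sO}(\nabla_Tu)+\frac12\sum_v\chi_v\|h_v\|^2=j\sum_v\chi_v,\qquad\sum_T\ee\big[\sigma_T\cdot[\chi,u]_T\big]=0 .
\]
\item[(b)] If the noises are equal, then $\|\nabla_T(u-u')\|+\|\sigma_T-\sigma_T'\|\le C|O-O'|$.
\item[(c)] If $O=O'$ and the noises agree on an embedded hexagon $H_{2r}$, then $\sum_{T\subset H_r}\|\nabla_T(u-u')\|^2\le C$.
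\end{enumerate}
\end{lemma}

\begin{proof}
(a) Both left sides are translation invariant linear functionals of $\chi$. So they are multiples of $\sum_v\chi_v$, and it suffices to take $\chi=1$.

(b) Subtracting the two equations \eqref{eq:EL} with $g=h-h'$ gives $\sum_T\ee[(\sigma_T-\sigma_T')\cdot\nabla_T(u-u')]\le0$. By \eqref{eq:V}, we get $\sum_T\|\nabla_T(u-u')\|^2\le CM^2|O-O'|^2$. The claim follows from translation invariance and \eqref{eq:V}.

(c) Put $z=u-u'$ and $m(t)=\sum_{T\subset H_t}\|\nabla_Tz\|^2$. Let $r\le t<t+\varrho\le2r$, and suppose first that $\varrho$ is larger than a constant. Take a cutoff $\chi$ that equals one on $H_t$, vanishes outside $H_{t+\varrho/3}$ and has slope at most $C/\varrho$. In this proof a bar denotes the average with weights $\chi^2$.

Use the drift $g=\chi^2(h-h'-\overline{h-h'})$ in both equations \eqref{eq:EL}. The noises cancel on $H_{2r}$, so $\widehat g=\chi^2(z-\bar z)$. Also $\sum_v\langle h_v-h_v',g_v\rangle\ge0$. Therefore
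\[
\sum_T\ee\big[(\sigma_T-\sigma_T')\cdot\nabla_T(\chi^2(z-\bar z))\big]\le0 .
\]
We have $|\nabla_T\chi^2|\le C\varrho^{-1}((\chi^2)_T)^{1/2}$. So \eqref{eq:V} and the Cauchy--Schwarz inequality give
\[
m(t)\le C\varrho^{-2}\sum_{v\in H_{t+\varrho/2}}\|z_v-\bar z\|^2 .
\]
For a small constant $\varsigma$, let $z_v^*$ be the average of $z$ over $v+H_{\varsigma\varrho}$. Summing increments along paths gives $\sum_v\|z_v-z_v^*\|^2\le C\varsigma^2\varrho^2m(t+\varrho)$. The quantity $z_v^*-\bar z$ is a difference of two averages inside $H_{2r}$ whose weights are at most $C(\varsigma\varrho)^{-2}$. Applying Lemma~\ref{lem:BL} and \eqref{eq:poincare} to $u$ and $u'$ separately gives $\|z_v^*-\bar z\|^2\le Cr^2/(\varsigma\varrho)^2$. For a suitable $\varsigma$ we obtain
\[
m(t)\le\tfrac1{32}\,m(t+\varrho)+C(r/\varrho)^4 .
\]
This also holds for bounded $\varrho$, since $m(t)\le Cr^2$. Iterating with $\varrho=2^{-i}r$, $i\ge1$, gives $m(r)\le C\sum_i(16/32)^i\le C$.
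\end{proof}

We now prove the proposition. Denote its integral by $\mathcal Z$, and let $N_0$ be the number of vertices outside $S$. Moving such a vertex does not change the total signed area of its six triangles. Hence
\begin{equation}
\label{eq:null}
\sum_G\A(F_T^0+\nabla_T\phi)\quad\text{does not depend on }\phi .
\end{equation}
In particular, by Proposition~\ref{prop:convex}(b), the integrand is log-concave.\\

\noindent{\bf Step 1: Charts.}
Graph distances in $\cT$ are comparable to Euclidean distances, and graph balls of radius $r\ge1$ have at most $Cr^2$ vertices. Let $d(v)\le CL$ be the graph distance from $v$ to $S$.

If $1\le r\le c\,d(v)$, then the ball of radius $r$ around $v$ is isomorphic to $H_r$. To see this, note that all its vertices have degree six, so there is a local isomorphism from $H_r$ onto it. The ball lies in an embedded Euclidean disc in which all vertices have degree six. That disc is simply connected, so it can be developed into $\Lambda$. The composition is a local isomorphism from $H_r$ into $\Lambda$, and hence it is injective.

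Fix a small $c_2$, and put $r(v)=\lfloor c_2d(v)\rfloor$ and $d_0=100/c_2$. Among the vertices with $d(v)\ge d_0$, choose a maximal family $(v_\alpha)$ for which the balls of radius $r(v_\alpha)/10$ are disjoint. Let $B_\alpha$ be the ball of radius $r_\alpha=r(v_\alpha)$ around $v_\alpha$, and let $tB_\alpha$ be the concentric ball of radius $tr_\alpha$. Write $\alpha\sim\gamma$ if $B_\alpha$ meets $B_\gamma$. These balls have the usual properties of a Whitney cover:
\begin{itemize}
\item the balls $\frac13B_\alpha$ cover $\{d\ge d_0\}$;
\item the balls $8B_\alpha$ are hexagons with bounded overlap, and they embed in $\Lambda/M\Lambda$;
\item each ball has a bounded number of neighbours, and $\alpha\sim\gamma$ implies $r_\gamma\le2r_\alpha$ and $2B_\gamma\subset8B_\alpha$.
\end{itemize}
Since $|\{d\le r\}|\le Ckr^2$, the number $n$ of balls satisfies
\[
n\le C\sum_{v\notin S}d(v)^{-2}\le Ck\log M .
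\]
Choose cutoffs that equal one on $\frac13B_\alpha$ and vanish outside $\frac12B_\alpha$, and divide them by the maximum of $1$ and their sum. This gives functions $\chi_\alpha\ge0$ with slopes at most $C/r_\alpha$. They satisfy $\sum_\alpha\chi_\alpha\le1$, with equality on $\{d\ge d_0\}$. Call a triangle \emph{inner} if its vertices lie in $\{d\ge d_0\}$. At most $Ck$ triangles are not inner.\\

\noindent{\bf Step 2: Pinning the averages.}
Let $\bar\phi_\alpha$ be the average of $\phi$ over $B_\alpha$, and let $\phi$ have the density proportional to the integrand. By Lemma~\ref{lem:BL} and \eqref{eq:poincare} on $8B_\alpha$, the variable $\sqrt\beta(\bar\phi_\alpha-\bar\phi_\gamma)$ has bounded variance when $\alpha\sim\gamma$. So does $\sqrt\beta\,\bar\phi_\alpha$ when $d(v_\alpha)\le2d_0$, because $\phi=0$ on $S$. Following a geodesic to $S$ joins every ball to one of the latter kind by a chain of neighbours.

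Add independent standard Gaussian vectors to the $\sqrt\beta\,\bar\phi_\alpha$. By the chain rule along a spanning forest, the resulting vector has entropy at most $Cn$. So its density is at least $e^{-Cn}$ at some point $(y_\alpha)$. This gives
\[
\mathcal Z\le e^{Cn}\int\exp\Big(-\beta\sum_GW(F_T^0+\nabla_T\phi)-\frac12\sum_\alpha|\sqrt\beta\,\bar\phi_\alpha-y_\alpha|^2\Big)\dd\phi .
\]
From now on, $\phi$ has the density proportional to this last integrand. Put
\[
u=\sqrt\beta(\phi-\ee\phi),\qquad F_T=F_T^0+\nabla_T\ee\phi,\qquad\En=\sum_GD_s(F_T)^2\ge\En_{\min}.
\]
Lemma~\ref{lem:BL} and \eqref{eq:poincare} give
\begin{equation}
\label{eq:ubounds}
\|\nabla_Tu\|\le C,\qquad\|\bar u_\alpha\|\le C,\qquad\|u_v\|^2\le C\log M .
\end{equation}
Represent $u=\mathsf B(\tau)+\widehat h$ with equality in Lemma~\ref{lem:follmer}, using one Brownian motion for each vertex outside $S$. The logarithm of the last integral equals entropy minus mean energy. Dropping the non-negative pinning energy, and using \eqref{eq:null}, $\ee u=0$ and $\ee|u|^2\le C\tau\log M$, we obtain
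\begin{equation}
\label{eq:ZJ}
\log\mathcal Z\le N_0\log\frac{2\pi\tau}\beta-\beta\sum_GW(F_T)-\cJ+Ck\log M,
\end{equation}
where
\[
\cJ=\sum_G\ee V_{F_T}(\nabla_Tu)+\frac12\sum_v\|h_v\|^2 .
\]

\noindent{\bf Step 3: Comparison with reference fields.}
Identify $8B_\alpha$ with a hexagon of $\Lambda/M\Lambda$, preserving orientation. Let $O_\alpha$ be the rotation given by Lemma~\ref{lem:FJM} for $(F_T)$ on this hexagon, and put $\Delta_T^\alpha=F_T-sO_\alpha$. Define
\[
\En_\gamma=\sum_{\alpha\sim\gamma}\sum_{T\subset8B_\alpha}|\Delta_T^\alpha|^2,\qquad\text{so that}\qquad\sum_\gamma\En_\gamma\le C\En .
\]
Let $u^\alpha$ be the reference field with rotation $O_\alpha$ whose noise is $\mathsf B$ on $8B_\alpha$ and consists of new independent Brownian motions elsewhere. Let $h^\alpha$ be its drift and $\sigma^\alpha$ its stress.

Let $T\subset B_\alpha$ and $z^\alpha=u-u^\alpha$. Expanding in $F$, and using \eqref{eq:V} and \eqref{eq:theta}, we find
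\[
\ee V_{F_T}(\nabla_Tu)\ge\ee V_{sO_\alpha}(\nabla_Tu)+\theta\,D\A(sO_\alpha)\cdot\Delta_T^\alpha-C|\Delta_T^\alpha|\,\|\nabla_Tz^\alpha\|-C|\Delta_T^\alpha|^2 .
\]
The function $\A$ is quadratic and $V$ is uniformly convex in $\xi$. Therefore
\begin{align*}
\ee V_{F_T}(\nabla_Tu)\ge{}&\ee V_{sO_\alpha}(\nabla_Tu^\alpha)+\ee[\sigma_T^\alpha\cdot\nabla_Tz^\alpha]+c\|\nabla_Tz^\alpha\|^2\\
&+\theta\big(\A(F_T)-\A_s\big)-C|\Delta_T^\alpha|^2 .
\end{align*}
We also have $\frac12\|h_v\|^2\ge\frac12\|h_v^\alpha\|^2+\langle h_v^\alpha,h_v-h_v^\alpha\rangle$. Multiply these inequalities by $\chi_{\alpha,T}$ and $\chi_{\alpha,v}$ respectively, and sum.

The drift $\chi_\alpha(h-h^\alpha)$ integrates to $\chi_\alpha z^\alpha$. So by \eqref{eq:EL} and Lemma~\ref{lem:ref}(a), the linear terms add up to
\[
-\sum_T\ee\big[\sigma_T^\alpha\cdot[\chi_\alpha,z^\alpha]_T\big]=-\sum_T\ee\big[\sigma_T^\alpha\cdot[\chi_\alpha,u]_T\big].
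\]
Now sum over $\alpha$. All terms of $\cJ$ are non-negative, and $\sum_\alpha\chi_\alpha\le1$. On triangles that are not inner we use $|\A(F_T)-\A_s|\le C(1+D_s(F_T)^2)$. By Lemma~\ref{lem:ref}(a),
\begin{equation}
\label{eq:J}
\cJ\ge jN_0+\theta\sum_G\big(\A(F_T)-\A_s\big)+c\,\cD-\mathcal X-C\En-Ck\log M,
\end{equation}
where
\[
\cD=\sum_{\alpha,T}\chi_{\alpha,T}\|\nabla_Tz^\alpha\|^2,\qquad\mathcal X=\sum_{\alpha,T}\ee\big[\sigma_T^\alpha\cdot[\chi_\alpha,u]_T\big].
\]

\noindent{\bf Step 4: The error $\mathcal X$.}
By \eqref{eq:ubounds}, the triangles that are not inner contribute at most $Ck\log M$. On an inner triangle, $\sum_\gamma\chi_{\gamma,T}=1$ and $\sum_\alpha[\chi_\alpha,u]_T=0$. So the inner triangles contribute $\sum_\gamma\sum_{\alpha\sim\gamma}\mathcal X_{\alpha\gamma}$, where
\[
\mathcal X_{\alpha\gamma}=\sum_{T\subset B_\gamma\text{ inner}}\chi_{\gamma,T}\,\ee\big[(\sigma_T^\alpha-\sigma_T^\gamma)\cdot[\chi_\alpha,u]_T\big].
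\]
Fix $\alpha\sim\gamma$ and put $r=r_\gamma$. On $2B_\gamma$ the two charts differ by an orientation preserving automorphism of $\Lambda$. We may therefore express both reference fields in the chart of $\gamma$. In these coordinates $r^2|O_\alpha-O_\gamma|^2\le C\En_\gamma$.

Let $u'$ be the reference field with the noise of $u^\alpha$ and the rotation $O_\gamma$, and let $\sigma'$ be its stress. By Lemma~\ref{lem:ref}(b) and (c), with sums over $T\subset B_\gamma$,
\begin{equation}
\label{eq:three}
\sum\|\sigma_T^\alpha-\sigma_T'\|^2\le C\En_\gamma,\qquad\sum\|\sigma_T'-\sigma_T^\gamma\|^2\le C,\qquad\sum\|\nabla_T(u^\alpha-u^\gamma)\|^2\le C(1+\En_\gamma).
\end{equation}
By \eqref{eq:ubounds}, $\sum\|[\chi_\alpha,u]_T\|^2\le C\log M$. So the part of $\mathcal X_{\alpha\gamma}$ that contains $\sigma^\alpha-\sigma'$ is at most $C(\En_\gamma\log M)^{1/2}$ in absolute value.

For the part that contains $\sigma'-\sigma^\gamma$, we must avoid the logarithm. Let $\widetilde u$ be the reference field with rotation $O_\gamma$ whose noise is $\mathsf B$ on $2B_\gamma$ and is new elsewhere. Given the noise on $2B_\gamma$, the stresses $\sigma'$ and $\sigma^\gamma$ have the same law, and their difference is independent of $\widetilde u$. Hence $\sigma'-\sigma^\gamma$ is orthogonal to every linear function of $\widetilde u$. We may thus replace $u$ by
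\[
u-\widetilde u+\overline{\widetilde u}_\gamma=\bar u_\gamma+\big(u-\widetilde u-\overline{(u-\widetilde u)}_\gamma\big),
\]
where the bars are averages over $B_\gamma$. By \eqref{eq:three}, \eqref{eq:ubounds} and \eqref{eq:poincare}, this part is at most
\[
C\Big(1+\sum_{T\subset B_\gamma}\|\nabla_T(u-\widetilde u)\|^2\Big)^{1/2}
\]
in absolute value.

Let $\cD_\gamma$ be the part of $\cD$ with $T\subset B_\gamma$, so that $\sum_\gamma\cD_\gamma\le C\cD$. On an inner triangle,
\[
\nabla_T(u-\widetilde u)=\sum_{\alpha'}\chi_{\alpha',T}\big(\nabla_Tz^{\alpha'}+\nabla_T(u^{\alpha'}-u^\gamma)\big)+\nabla_T(u^\gamma-\widetilde u).
\]
By \eqref{eq:three} and Lemma~\ref{lem:ref}(c), it follows that $\sum_{T\subset B_\gamma}\|\nabla_T(u-\widetilde u)\|^2\le C(1+\En_\gamma+\cD_\gamma)$. If $B_\gamma$ contains a triangle that is not inner, then its radius is bounded and this inequality is immediate. We have shown that
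\[
|\mathcal X_{\alpha\gamma}|\le C(\En_\gamma\log M)^{1/2}+C(1+\En_\gamma+\cD_\gamma)^{1/2}.
\]
There are at most $Cn\le Ck\log M$ pairs. By Young's inequality, $|\mathcal X|\le c\,\cD+C(k+\En)\log M$, with the constant $c$ of \eqref{eq:J}.\\

\noindent{\bf Step 5: Conclusion.}
Combining the last bound with \eqref{eq:ZJ}, \eqref{eq:J} and \eqref{eq:coercive} gives
\[
\log\mathcal Z\le N_0(f-\log\beta)-\beta|G|W(sI)-q\sum_G\big(\A(F_T)-\A_s\big)-(c\beta-C\log M)\En+Ck\log M .
\]
For small $c_0$ we have $C\log M\le c\beta/2$. Also $2N_0\le|G|\le2N_0+2k$. The proposition now follows from \eqref{eq:s}, \eqref{eq:q} and \eqref{eq:null}. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}
Write $F=sO+\Delta$ with $|\Delta|=D_s(F)\le1/L$. Take a partition of unity $(\chi_\alpha)$ on $\Lambda/\Gamma$ with a bounded number of terms and slopes at most $C/L$. We choose $\chi_\alpha$ to be supported in $\frac12B_\alpha$, where $B_\alpha$ is a hexagon of radius $\lfloor cL\rfloor$ and $8B_\alpha$ is embedded.

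Given Brownian motions $\mathsf B$ on $\Lambda/\Gamma$, define reference fields $u^\alpha$ as in Step 3 above, using translations as charts and the same rotation $O$ for all $\alpha$. Then $u=\sum_\alpha\chi_\alpha u^\alpha$ equals $\mathsf B(\tau)+\widehat h$ for $h=\sum_\alpha\chi_\alpha h^\alpha$, and
\[
\nabla_Tu=\sum_\gamma\chi_{\gamma,T}(\nabla_Tu^\gamma+e_T),\qquad e_T=\sum_\alpha[\chi_\alpha,u^\alpha]_T,\qquad\sum_T\|e_T\|^2\le C\log M .
\]
By convexity, \eqref{eq:V}, \eqref{eq:theta} and Lemma~\ref{lem:ref}(a),
\begin{align*}
\cJ:={}&\sum_T\ee V_F(\nabla_Tu)+\frac12\sum_v\|h_v\|^2\\
\le{}&jN+2N\theta\big(\A(F)-\A_s\big)+\sum_{\gamma,T}\chi_{\gamma,T}\,\ee[\sigma_T^\gamma\cdot e_T]+C\log M .
\end{align*}
By Lemma~\ref{lem:ref}(a), the last sum equals $\sum_{\alpha,\gamma,T}\chi_{\gamma,T}\,\ee\big[(\sigma_T^\gamma-\sigma_T^\alpha)\cdot[\chi_\alpha,u^\alpha]_T\big]$. By Lemma~\ref{lem:ref}(c), this is at most $C\sqrt{\log M}$.

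Lemma~\ref{lem:follmer} and the Gibbs variational principle, followed by integration over constant shifts, give
\[
(2\pi\tau)^Ne^{-\cJ}\le\int e^{-\sum_TV_F(\nabla_T\psi)-|\psi|^2/2\tau}\,\dd\psi\le\frac{2\pi\tau}N\int_{\psi_0=0}e^{-\sum_TV_F(\nabla_T\psi)}\,\dd\psi .
\]
The integral in the proposition is $\beta^{1-N}e^{-2N\beta W(F)}$ times the last integral. The claim follows from \eqref{eq:coercive}, \eqref{eq:s} and $2N\A(F)=L^2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
Put $p_*=\beta-q$, and let $L_0\le L\le M$. Call a vertex of $\cT$ \emph{singular} if it belongs to a triangle that is not good. Let $S$ be the set of singular vertices. It contains all ghosts and all vertices whose degree is not six. It is empty exactly when the configuration is a crystal.

\begin{lemma}
\label{lem:count}
For $k\ge1$, the pairs $(\cT,S)$ with $|S|=k$ fall into at most $L^{Ck}$ oriented isomorphism classes.
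\end{lemma}

\begin{proof}
Give each triangle the metric of a unit equilateral triangle. The result is a flat torus with cone points, all in $S$, and its diameter is at most $CL$. Such a surface has a geodesic triangulation with vertex set $S$, whose triangles are inscribed in immersed discs that contain no point of $S$ in their interior \cite{Thu,BS}. It has $2k$ triangles, with sides at most $CL$. Each of them develops onto a triangle with vertices in $\Lambda$, for which there are at most $L^C$ possibilities up to translation. The pair $(\cT,S)$ is recovered by gluing these lattice triangles along their sides. There are at most $(6k)^{6k}\le L^{Ck}$ ways to pair the sides.
\end{proof}

\noindent{\bf Upper Bound:}
Let $|S|=k\ge1$. At least $k/3$ triangles are not good, and all triangles of $G$ are good. Take $c_0$ so small that $(1+e^{-c\beta})^{M^2}\le2$. By \eqref{eq:weight} and Propositions~\ref{prop:soft} and \ref{prop:convex}(a), the weight of the large centres is at most
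\[
2e^{\beta L^2-c\beta k}\,\beta^{-9|G|}\,e^{-\beta\sum_GW(F_T)},
\]
where $(F_T)$ comes from the actual edge vectors.

Fix the class of $(\cT,S)$ and the set of ghosts. Fix also a spanning forest of $\cT$ with exactly one singular vertex in each tree. Represent the singular vertices by points $x_v\in[0,L)^2$, and lift the other vertices to $\reals^2$ along the forest. The edge vectors are then $x_{v'}-x_v+Ln_{vv'}$. Here $n$ is a closed $\zz^2$-valued cochain that is bounded by $CL$ and vanishes on the forest. The closed real cochains that vanish on the forest form a space of dimension $k+1$. So there are at most $L^{Ck}$ possibilities for $n$.

Given $n$ and the positions of the singular vertices that are not ghosts, we have $F_T=F_T^0+\nabla_T\phi$ on $G$. Here $\phi$ lists the lifted positions of the vertices outside $S$. If these data arise from some configuration, then \eqref{eq:null} gives $\sum_G\A(F_T^0)=L^2-O(k)$. We extend the integral to all $\phi$ and apply Proposition~\ref{prop:upper}. Integration over the singular positions costs at most $L^{2k}$. With Lemma~\ref{lem:count}, for small $c_0$,
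\begin{equation}
\label{eq:Zk}
Z(|S|=k)\le e^{p_*L^2-c\beta k+Ck\log M}\le e^{p_*L^2-c_3\beta k}.
\end{equation}

For crystals, at most $CL^4$ matrices $F$ can occur in \eqref{eq:param}, since $F^{-1}$ maps $(L,0)$ and $(0,L)$ to points of $\Lambda$ of norm at most $CL$. For each of them, apply Proposition~\ref{prop:upper} with $S=\{0\}$ and $F_T^0=F$. By \eqref{eq:null}, Jensen's inequality for $\Phi$ and \eqref{eq:coercive}, we have $\En_{\min}\ge cL^2D_s(F)^2$. Let $\mathscr G$ be the set of crystals with $D_s(F)\le1/L$. After decreasing $c_3$ and $c_0$, we obtain
\begin{equation}
\label{eq:ZG}
Z(\mathscr G)\le e^{p_*L^2+C\log M},\qquad Z(\mathscr G^{\mathsf c})\le e^{p_*L^2-c_3\beta}.
\end{equation}
Further decreasing $c_0$ does not affect $c_3$.\\

\noindent{\bf Lower Bound:}
Let $\vartheta$ be uniform on $[0,2\pi]$. As $t\to\infty$, the pair $(te^{i\vartheta},ite^{i\vartheta})$ becomes equidistributed in $(\reals^2/\Lambda)^2$. Indeed, its Fourier coefficient at a non-zero pair $(\xi_1,\xi_2)$ of dual lattice vectors is the Bessel function $J_0(2\pi t|\xi_1-i\xi_2|)$. This tends to zero, because $i\notin\mathbb Q(e^{i\pi/3})$ implies $\xi_1\ne i\xi_2$. Take $t=L/s$, and let $\Gamma$ be generated by two lattice points close to such a pair. This gives a matrix $F$ with $F\Gamma=L\zz^2$ and $LD_s(F)\to0$ as $L\to\infty$, uniformly in $\beta$.

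For any $F$ as in Proposition~\ref{prop:lower}, let $\mathbb Q_F$ be the log-concave law of $\phi-\phi_0$ with density proportional to $e^{-\beta\sum_TW(F+\nabla_T\phi)}$. By translation invariance, $\ee\nabla_T\phi=0$. Let $\mathscr E_F$ be the event that every $F+\nabla_T\phi$ has positive determinant and side lengths within $\epsilon$ of $s_0$. By the sub-Gaussian bound after Lemma~\ref{lem:BL},
\begin{equation}
\label{eq:EF}
\mathbb Q_F(\mathscr E_F)\ge1-CM^2e^{-c\beta}.
\end{equation}
On $\mathscr E_F$, the piecewise affine map $\reals^2/\Gamma\to\tor_L$ defined by \eqref{eq:param} is a local homeomorphism of degree one. So it is a homeomorphism. The disc of radius $3/2$ around each vertex lies in the union of its six triangles. Hence the large discs do not overlap, each meets only its own triangles, and the centres determine the triangulation.

The triangles can therefore be filled independently with the triples of Proposition~\ref{prop:soft}(a). So on $\mathscr E_F$ the weight of the large centres is
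\begin{equation}
\label{eq:exact}
\big(1+O(M^2e^{-c\beta})\big)\,e^{\beta L^2}\beta^{-18N}e^{-\beta\sum_TW(F+\nabla_T\phi)},
\end{equation}
and the main term comes from configurations with three small discs in each triangle. Each crystal has exactly $6N$ labellings of the form \eqref{eq:param}. Proposition~\ref{prop:lower} now gives, for large $L_0$ and small $c_0$,
\begin{equation}
\label{eq:Zlow}
Z\ge e^{p_*L^2-c_3\beta/2}.
\end{equation}
We fix $c_0$ at this point, so small that the errors in \eqref{eq:EF} and \eqref{eq:exact} are at most $e^{-c\beta}$. After increasing $L_0$, the condition $L_0\le L\le M$ forces $\beta$ to be as large as we have required.\\

\noindent{\bf Conclusion:}
By \eqref{eq:ZG} and \eqref{eq:Zlow}, $\mu_{\beta,L}(\mathscr G)\ge1-e^{-c_3\beta/2}$. Together with \eqref{eq:EF} and \eqref{eq:exact}, this proves (i) and (iii).

Under $\mathbb Q_F$, Lemma~\ref{lem:BL} and \eqref{eq:poincare} give $\|\nabla_T\phi\|^2\le C/\beta$ and $\|\phi_v-\phi_0\|^2\le C\beta^{-1}\log L$. Let $sO$ be the point of $s\,SO(2)$ nearest to $F$. Let $\xi$ be a shortest non-zero vector with $\xi\cdot F\Lambda\subset2\pi\zz$. Then $\xi\in\frac{2\pi}L\zz^2$, and $|\xi|$ is close to $4\pi/(\sqrt3s)$, so it lies in $[3,4]$. On $\mathscr E_F$,
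\[
\Por\ge1-\frac CN\sum_T|F+\nabla_T\phi-sO|^2,\qquad\Ppos\ge1-\frac8N\sum_v|\phi_v-\phi_0|^2 .
\]
Taking expectations proves (ii).

By \eqref{eq:ZG} and \eqref{eq:Zlow}, $|\log Z-p_*L^2|\le C\beta$ for all $L_0\le L\le M$. The discs centred in a unit square have partition function at most $e^{C\beta}$. So removing corridors of bounded width gives the standard estimate $|\log Z-p(\beta)L^2|\le C\beta L$ for every $L\ge L_0$. Taking $L=M$ shows that $|p(\beta)-p_*|\le C\beta/M$. With \eqref{eq:q}, this proves (iv) for $L\le\sqrt M$. \qed

\subsection{Proof of Theorem~\ref{thm:regime}}
For $j\ge1$, let $\beta_j=4^j$ and $m_j=|\nu_{\beta_j}|=(1+o(1))e^{a\beta_j}$. To generate $R$, choose the \emph{type} $j$ with probability $c'/m_j$, where $c'$ is a normalizing constant. Then draw $r$ from $\nu_{\beta_j}/m_j$ and put $R=100^{-j}r$.

For $\eta<1/8$, define $\lambda_j$ and $L_j$ by
\[
L_j=100^j\lambda_j^\eta,\qquad c'\lambda_j=m_j^2L_j^2 .
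\]
After magnification by $L_j$, the discs of type $j$ have exactly the activity $\nu_{\beta_j}$. We have $\log\lambda_j\sim2a\beta_j/(1-2\eta)$ and $\log L_j\sim\eta\log\lambda_j$. So $\lambda_j\le m_j^3$ for large $j$. If $\eta_0$ is small, then also $L_0\le L_j\le e^{c\beta_j}$.

By the Mecke formula, the expected number of discs of a given set of types is the integral of their activity against the probability that the disc can be inserted. For the types above $j$, this is at most $C\lambda_j/m_{j+1}\le C/m_j$.

A disc of a type below $j$ has magnified radius more than $10$. If no disc meets a given ball of radius $10$, then five large discs can be added inside it, with centres in five fixed and well separated unit squares. The original configuration can be recovered from the new one. So the ball is empty with probability at most $e^{-5a\beta_j}$. The expected number of discs of these types is therefore at most $\lambda_je^{-5a\beta_j}\le C/m_j$.

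Thus, with probability at least $1-C/m_j$, only discs of type $j$ are present. Given this event, the law is $\mu_{\beta_j,L_j}$. In particular, the two partition functions differ by a factor $1+o(1)$. All the claims now follow from Theorem~\ref{thm:main}. \qed

\subsection{Proof of Corollary~\ref{cor:gibbs}}
Take $L=M$. Let $Q'\subset Q$ be concentric squares with sides $L-20$ and $L-10$. Let $Z_Q$ and $Z_{Q'}$ be the partition functions of the discs centred in them. Let $Y$ be the number of unit grid squares of $Q'$ that are not covered by good triangles. It depends only on the discs centred in $Q$.

Under any boundary condition outside $Q$, the probability of $\{Y\ge y\}$ is at most $Z_Q(Y\ge y)/Z_{Q'}$. On the torus, we have $Z(Y\ge y)\ge Z_Q(Y\ge y)$, $Z\le e^{C\beta L}Z_{Q'}$ and $Y\le C|S|$. By \eqref{eq:Zk} and \eqref{eq:Zlow}, every Gibbs measure therefore satisfies
\[
\mathbb P(Y\ge y)\le e^{C\beta L}\mu_{\beta,L}(Y\ge y)\le e^{C\beta L-c\beta y}.
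\]
Hence $\ee Y\le CL$. For a translation invariant measure, a given unit square fails to be covered with probability at most $C/M$. A union bound completes the proof. \qed
\end{appendices}

\end{document}
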